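\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\DTV}{\mathrm{D}_{\mathrm{TV}}}
\newcommand{\Zrel}{Z_{\mathrm{rel}}}
\newcommand{\murel}{\mu^{\mathrm{NR}}}
\newcommand{\ow}{\mathbin{\triangleleft}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\poly}{poly}

\title{Network reliability in polylogarithmic depth\\ and quasi-polynomial work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

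\begin{abstract}
We give a parallel approximate sampler for the connected spanning subgraphs of any connected graph, with arbitrary rational edge failure probabilities. For inputs of size $N$ and inverse polynomial error, it runs in polylogarithmic depth on $N^{O(\log N/\log\log N)}$ processors, or in depth $O(N^{\delta})$ on polynomially many processors for any fixed $\delta>0$. The same bounds follow for approximating all-terminal network reliability, and for approximately sampling and counting forests of planar graphs. The main tool is a theorem of Aldous--Broder type for cluster-popping.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, where parallel edges are allowed, and let $\boldsymbol p\in(0,1)^E$ be the failure probabilities of its edges. A set $F\subseteq E$ of surviving edges has weight
\[
  \wt(F):=\mathbf 1[(V,F)\text{ is connected}]\prod_{e\in F}(1-p_e)\prod_{e\notin F}p_e .
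\]
We want to sample from the distribution $\murel(F)\propto\wt(F)$, and to estimate the \emph{all-terminal network reliability} $\Zrel:=\sum_F\wt(F)$.

Computing $\Zrel$ exactly is \#\textbf{P}-hard~\cite{PB83}. The first polynomial-time approximation scheme is due to Guo and Jerrum~\cite{GJ19}, who analysed the \emph{cluster-popping} algorithm of Gorodezky and Pak~\cite{GP14}. A second approach is the down-up walk for matroids~\cite{ALOV19}. Chen, Guo, Zhang and Zou~\cite{CGZZ24} implemented this walk so that a sample from $\murel$ takes $\widetilde O(m/(1-p_{\max}))$ time, where $p_{\max}:=\max_e p_e$. Using their sampler, Feng, Guo and Zhang~\cite{FGZ26} estimate $\Zrel$ within relative error $\eps$ in $\widetilde O(m+n^2/\eps^2)$ time, for a fixed failure probability.

Near-linear time leaves little to gain for a sequential sampler, and we ask how much can be gained in parallel. Both approaches make a long sequence of updates, each depending on a connectivity question about the outcome of the earlier ones. The known ways to parallelise samplers do not seem to apply. Parallel simulation of Markov chains is available under bounded influences~\cite{LY22} and for certain Ising models~\cite{CLYZ25}, but here one edge can change the answer for many others. There are parallel reductions from sampling to counting~\cite{AHL+23,ACV24,AGR24} and from counting to sampling~\cite{HKL+26}, but each needs a parallel algorithm for the other task. Spanning trees, which arise in the limit $\boldsymbol p\to\boldsymbol 1$, can be sampled in \textbf{RNC}~\cite{Ten95,AHSS21}, because they can be read off a random walk with only $n$ states~\cite{Ald90,Bro89}. For $\murel$ or $\Zrel$ on general graphs, we know of no earlier algorithm of depth $n^{1-\Omega(1)}$, even when $p_e=1/2$ for all $e$ and quasi-polynomially many processors are allowed.

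In this work we bring the depth down to polylogarithmic. We use the randomised PRAM model, where \emph{depth} means parallel time, and we write $\DTV$ for the total variation distance.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph with rational failure probabilities $\boldsymbol p\in(0,1)^E$, encoded in $b$ bits. Let $\eps\in(0,1)$ and $N:=b/\eps$. There is an algorithm that, given also an integer $2\le K\le N$, outputs a random set $F\subseteq E$ with $\DTV(F,\murel)\le\eps$. It runs in depth $K\log^{O(1)}N$ on $N^{O(\log N/\log K)}$ processors.
\end{theorem}

The proof of Theorem~\ref{thm:main} is given in Sections~\ref{sec:algo} and~\ref{sec:weights}.

\begin{remark}
Taking $K=\Theta(\log N)$ gives polylogarithmic depth on $N^{O(\log N/\log\log N)}$ processors. For fixed $\delta\in(0,1)$, taking $K=\Theta(N^{\delta/2})$ gives depth $O(N^\delta)$ on $N^{O(1/\delta)}$ processors. The bounds depend on $\boldsymbol p$ only through the length of the input, so $1-p_{\max}$ may be exponentially small.
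\end{remark}

We organise cluster-popping as a search that keeps a stack, much as Wilson's algorithm~\cite{Wil96} keeps a loop-erased path. A random walk is parallelised by preparing its second half from every possible midpoint. This is impossible for our search, which has exponentially many stacks. We show instead that the search can be continued from \emph{any} stack using only runs prepared from the \emph{empty} stack. Two ideas make this work.

The first is a last-visit theorem (Theorem~\ref{thm:last}). Run the search independently from every vertex, concatenate the runs, and keep the last random choice made at each vertex. The result is an exact sample from the distribution that cluster-popping produces. The runs do not interact, and the set at which they stop can be chosen afterwards by cutting them short. This lets us continue from a given stack up to the first time that one of its entries is removed. The second idea is that at this time the state is a prefix of the given stack. There are at most $n$ prefixes, so we can treat all of them at once and then follow pointers.

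The sampler gives a parallel approximation scheme for reliability.

\begin{corollary}\label{cor:count}
In the setting of Theorem~\ref{thm:main}, and within the same bounds on depth and processors, one can compute a number that lies in $(1\pm\eps)\Zrel$ with probability at least $3/4$.
\end{corollary}

\begin{proof}
Suppose first that samples are exact. Draw $F\sim\murel$. Let $\rho_i$ be the probability that a fresh sample agrees with $F$ on the $i$-th edge, given that it agrees on the earlier edges. Then $\Zrel=\wt(F)/\prod_i\rho_i$. Each $\rho_i$ is below $1/(16m)$ with probability at most $1/(16m)$, so with probability at least $15/16$ none is.

Each conditional distribution is $\murel$ for a connected minor of $G$. Estimate all the $\rho_i$ in parallel, from $s=\lceil 2^{11}m^2/\eps^2\rceil$ independent samples each. The product of the estimates is unbiased, with relative variance at most $(1+16m/s)^m-1\le\eps^2/64$. By Chebyshev's inequality it is within a factor $1\pm\eps/2$ of $\prod_i\rho_i$ with probability at least $15/16$. Finally, drawing each sample with error $1/(8(ms+1))$ adds at most $1/8$ to the failure probability.
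\end{proof}

The complements of connected spanning subgraphs are the independent sets of the co-graphic matroid. For planar graphs we therefore also cover the graphic matroid.

\begin{corollary}
Let $H$ be a connected graph given with a planar embedding and positive rational edge weights $\lambda_e$. Give each forest $S$ of $H$ the weight $\prod_{e\in S}\lambda_e$. The guarantees of Theorem~\ref{thm:main} and Corollary~\ref{cor:count} hold for sampling a forest in proportion to its weight and for estimating the total weight.
\end{corollary}

\begin{proof}
A set $S$ is a forest if and only if the edges dual to its complement form a connected spanning subgraph of the dual graph. Use the dual graph with $p_e=\lambda_e/(1+\lambda_e)$. The total weight is $\Zrel\prod_e(1+\lambda_e)$.
\end{proof}

We do not obtain polylogarithmic depth and polynomial work at the same time, and our work is far above the near-linear bound of~\cite{CGZZ24}. Whether reliability can be approximated in \textbf{RNC} remains open.

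\section{Preliminaries}

\subsection{Parallel computation}

On inputs of size $s$, sorting, prefix sums, iterated products of rationals, reachability, breadth-first distances and following a chain of pointers all take depth $O(\log^2s)$ on $\poly(s)$ processors~\cite{KR90}. We describe our algorithms as if coins of rational bias were available. They use $N^{O(\log N)}$ coins, whose biases are known at the start. Simulating each with $O(\log^2N)$ fair bits adds a negligible error.

We need the following result only in Section~\ref{sec:weights}.

\begin{proposition}[{\cite[Theorem 1]{AHSS21}}]\label{prop:tree}
Given a connected graph with positive rational edge weights, encoded in $b$ bits, one can sample a spanning tree with probability proportional to the product of its weights, within total variation distance $\eps$, in depth $\log^{O(1)}(b/\eps)$ on $\poly(b/\eps)$ processors.
\end{proposition}

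\subsection{Root-connected configurations}

Self-loops can be sampled independently of everything else, so we assume that $G$ has none and that $n\ge2$. Fix a vertex $r$. A \emph{root set} is a set $B\subseteq V$ containing $r$, and $B+v$ means $B\cup\{v\}$.

Replace each edge $e$ by two opposite arcs. An \emph{ordinary out-set} at a vertex $v$ is drawn by keeping each arc out of $v$ independently, with probability $1-p_e$ for an arc of the edge $e$. We also give each $v\ne r$ an additional \emph{ghost arc} from $v$ to $r$. For $h\in[0,1]$, an \emph{out-set at rate $h$} consists of the ghost arc alone with probability $h$, and is an ordinary out-set otherwise.

A \emph{configuration} for a root set $B$ assigns an out-set $X_v$ to each $v\notin B$. It is \emph{valid for $B$} if every vertex has a directed path to $B$ along the arcs of these out-sets. Let $Z^h(B)>0$ be the probability that independent out-sets at rate $h$ are valid for $B$, and let $\mu^h_B$ be their law conditioned on this event.

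The next lemma goes back to Ball and Provan~\cite{BP83}, and a coupling proof appears in~\cite{GJ19}. We give a version that runs in parallel.

\begin{lemma}\label{lem:undirected}
$Z^0(B)$ is the probability that the surviving edges of $G$ connect every vertex to $B$. A sample from $\mu^0_{\{r\}}$ can be turned into a sample from $\murel$ by computing breadth-first distances.
\end{lemma}

\begin{proof}
Draw ordinary out-sets at the vertices of $B$ as well; they do not affect validity. Given a valid set of arcs, let $d(v)$ be the directed distance from $v$ to $B$. Order the vertices by $d$, breaking ties by index, and call an arc \emph{descending} if it points to an earlier vertex. Let $F$ be the set of edges whose descending arc is present, and $F'$ the set of edges whose other arc is present.

Shortest paths use only descending arcs, and $d$ changes by at most one across an edge of $F$. Hence $d$ is also the distance to $B$ in $(V,F)$. Conversely, take any $F$ that connects every vertex to $B$ and any $F'\subseteq E$, and build the arcs using the distances in $(V,F)$. No present arc lowers this distance by more than one, and the shortest paths of $F$ are present. So the directed distances agree with it. We have a weight-preserving bijection between valid sets of arcs and pairs $(F,F')$. Summing over $F'$ proves both claims.
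\end{proof}

\subsection{The effect of ghost arcs}

Put $\beta:=n/(1-p_{\max})$. An inverse polynomial rate is as good as rate zero when $\beta$ is polynomial.

\begin{lemma}\label{lem:ghost}
For every root set $B$ and $h\le1/2$, it holds that $\DTV(\mu^h_B,\mu^0_B)\le2n\beta h$.
\end{lemma}

\begin{proof}
We first show that $Z^0(C+v)\le\beta Z^0(C)$ for every root set $C$. Fix a path from $v$ to $r$ in $G$. Suppose that $F$ connects every vertex to $C+v$ but does not connect $v$ to $C$. Some edge $e$ of the path leaves the component of $v$, and $F\cup\{e\}$ connects every vertex to $C$. Adding $e$ multiplies the probability of the edge set by $(1-p_e)/p_e$. By Lemma~\ref{lem:undirected},
\[
 Z^0(C+v)\le\Bigl(1+\frac{(n-1)p_{\max}}{1-p_{\max}}\Bigr)Z^0(C)\le\beta Z^0(C).
\]
Now let $k=|V\setminus B|$. Summing over the set $S$ of vertices that use their ghost arc,
\[
 Z^h(B)=\sum_{S\subseteq V\setminus B}h^{|S|}(1-h)^{k-|S|}Z^0(B\cup S)\le(1-h+h\beta)^kZ^0(B).
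\]
So under $\mu^h_B$ there is no ghost arc with probability at least $(1+2h\beta)^{-k}\ge1-2n\beta h$. Conditioned on this event, the law is $\mu^0_B$.
\end{proof}

\section{Our algorithm}\label{sec:algo}

In this section we prove the following proposition. By Lemma~\ref{lem:undirected}, it gives Theorem~\ref{thm:main} when $1/(1-p_{\max})$ is polynomially bounded.

\begin{proposition}\label{prop:bounded}
Let $\eps\in(0,1)$, let $N\ge 2m/(\eps(1-p_{\max}))$, and let $2\le K\le N$ be an integer. One can sample from $\mu^0_{\{r\}}$ within total variation distance $\eps$ in depth $O(K\log^6N)$ on $N^{O(\log N/\log K)}$ processors.
\end{proposition}

Section~\ref{sec:search} defines a sequential search, and Section~\ref{sec:last} proves the last-visit theorem for it. Section~\ref{sec:fixed} shows how to trace the search in parallel when the out-sets are fixed. Section~\ref{sec:rate} combines these to turn runs at rate $h$ into runs at rate $h/K$, and ends with the proof of the proposition.

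\subsection{Cluster-popping as a search}\label{sec:search}

Cluster-popping repeatedly redraws the out-sets of a strongly connected set that has no outgoing arc. Guo and He~\cite{GH20} find such sets by depth-first search. We use the contraction rule of Edmonds' branching algorithm~\cite{Edm67} instead, because it can be traced in parallel.

Number all arcs, including the ghost arcs, by $1,2,\ldots$. The state of the search consists of a \emph{stack} and a vertex called the \emph{head}. The stack is a list of entries $(u,c)$, where $c$ is an out-set at $u$, and it is divided into consecutive \emph{blocks}. We identify a block with its vertex set. The \emph{exit} of a block $Q$ is the lowest-numbered arc in the out-sets of $Q$ that leaves $Q$, if there is one. The search from $a$ starts with the empty stack and head $a$. Algorithm~\ref{alg:step} describes one step.

\begin{algorithm}[ht]
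\caption{a step of the search}\label{alg:step}
draw a fresh out-set $c$ at the head $u$, and push $(u,c)$ as a new top block\;
\While{the top block has an exit, and this exit enters a lower block $Q'$}{
  merge all blocks from $Q'$ up to the top\;
}
\eIf{the top block has an exit}{
  move the head to the endpoint of the exit\;
}{
  \emph{pop} the top block: remove its entries, and move the head to its first vertex\;
}
\end{algorithm}

The following properties hold by induction on the steps.
\begin{enumerate}
\item[(S1)] Every block is strongly connected by the arcs of its out-sets. Between steps, the exit of each block enters the first vertex of the next block, and the exit of the top block enters the head. In particular, every vertex on the stack can reach the head.
\item[(S2)] A pop restores the state that held just before the first entry of the popped block was pushed.
\end{enumerate}
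For (S2), note that a merge always extends to the top of the stack. So the blocks below the popped one have not changed since its first entry was pushed. By (S2), the state is determined by $a$ and the list of entries: it is reached by pushing these entries in order, with no pop. We therefore denote a state by its stack $\sigma$, and write $V(\sigma)$ for the vertices on it. Every prefix of a stack is again a stack.

A \emph{run} from $a$ \emph{stopped at} a root set $B$ is the sequence of steps from the empty stack until the head is in $B$. The steps do not depend on $B$, so this run is a prefix of the run stopped at $\{r\}$.

\subsection{A last-visit theorem}\label{sec:last}

In this subsection the rate $h\in[0,1]$ is fixed and omitted from the notation. The \emph{weight} $w(\omega)$ of a sequence of steps is the product of the probabilities of its out-sets. For a configuration $X$, let $X\ow\omega$ be obtained by replacing each $X_v$ with the last out-set that $\omega$ draws at $v$, if it draws any.

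\begin{theorem}\label{thm:last}
Let $B$ be a root set. Take independent runs from all $a\notin B$, each stopped at $B$, and concatenate them in a fixed order. The runs are almost surely finite, and the last out-sets drawn at the vertices of $V\setminus B$ have law $\mu_B$.
\end{theorem}

If each out-set were a single arc, the search would be loop-erased random walk. The theorem would then be a last-exit description of random spanning trees, of the kind found in~\cite{Ald90,Bro89,PW98,HLT21}. Our proof starts from an analogue of the usual decomposition of a walk into its loop-erasure and its loops.

\paragraph{Loops.}
Let $C$ be a root set and $v\notin C$. A \emph{loop at $v$ avoiding $C$} is a finite, possibly empty, sequence of steps of the search from $v$ that ends with the empty stack and never has its head in $C$. Let $g_C(v)$ be the total weight of these loops. A \emph{random loop} is one drawn in proportion to its weight; we will see that $g_C(v)$ is finite.

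\paragraph{Legs.}
Let $B$ be a root set and $\sigma$ a stack with $V(\sigma)\cap B=\emptyset$. The \emph{leg from $\sigma$ to $B$} continues the search from $\sigma$ until either the head is in $B$ (\emph{success}) or an entry of $\sigma$ is popped (\emph{failure}). It has no steps if the head is already in $B$. The \emph{skeleton} of a finite leg is the list
\[
 \tau=((v_1,c_1),\ldots,(v_s,c_s))
\]
of entries above $\sigma$ at its end, taken just before the final pop in the case of failure. Put
\[
 C=C_0:=B\cup V(\sigma),\qquad C_l:=C\cup\{v_1,\ldots,v_l\}.
\]
The legs with skeleton $\tau$ are exactly the sequences
\begin{equation}\label{eq:decomp}
 \omega_1,\ (v_1,c_1),\ \omega_2,\ (v_2,c_2),\ \ldots,\ \omega_s,\ (v_s,c_s),
\end{equation}
where each $\omega_l$ is an arbitrary loop at $v_l$ avoiding $C_{l-1}$. To see this, consider the steps after $(v_{l-1},c_{l-1})$ is pushed for the last time and before $(v_l,c_l)$ is pushed for the last time; for $l=1$, start from the beginning of the leg. Every entry pushed in this period is popped, and no lower entry is. So no block is merged with a lower entry, and the head does not reach $B$. These steps therefore form a loop avoiding $C_{l-1}$. Conversely, any such loop can be executed on top of the lower entries, and it leaves them unchanged.

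Every vertex of $\tau$ can reach $C$ using the out-sets in $\tau$. On success this follows from (S1). On failure, the popped block is strongly connected and contains all of $\tau$ and an entry of $\sigma$.

Now let $X$ be valid for $C$, and run the leg by reading its out-sets from $X$. A block disjoint from $C$ always has an exit, by validity. Hence this leg is finite and its loops are empty. Call its skeleton $\tau(X)$. For a possible skeleton $\tau$, we have $\tau(X)=\tau$ if and only if $X$ agrees with $\tau$. By the previous paragraph, a configuration that agrees with $\tau$ is valid for $C$ if and only if its part outside $C_s$ is valid for $C_s$. Therefore, for $X\sim\mu_C$,
\begin{equation}\label{eq:skeleton}
 \Pr[\tau(X)=\tau]=w(\tau)\frac{Z(C_s)}{Z(C)},\quad\text{and given this event, $X$ has law $\mu_{C_s}$ outside $C_s$.}
\end{equation}

\begin{lemma}\label{lem:key}
The following hold for every root set $C$. In both parts, $X\sim\mu_C$ is independent of the steps considered.
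\begin{enumerate}
\item[(a)] Let $v\notin C$. Then $g_C(v)=Z(C+v)/Z(C)$. If $\omega$ is a random loop at $v$ avoiding $C$, then $X\ow\omega$ has law $\mu_{C+v}$ outside $C+v$. Such a loop is obtained by taking a run from $v$ stopped at $C$, up to the last time that its stack is empty.
\item[(b)] Let $\lambda$ be the leg from $\sigma$ to $B$, where $B\cup V(\sigma)=C$. Then $\lambda$ is almost surely finite, and its skeleton has the law of $\tau(X)$. Given the skeleton, the $\omega_l$ in~\eqref{eq:decomp} are independent random loops. Moreover, $X\ow\lambda\sim\mu_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $|C|$. Assume both parts for all proper supersets of $C$.

\emph{Part (a).} Put $\nu=\mu_{C+v}$. An \emph{attempt} is the search from $v$, continued until the head is in $C$ (success) or the stack becomes empty again (failure). Its first step draws an out-set $c$ at $v$. If $c$ is empty, the attempt fails at once. Otherwise the rest of the attempt is the leg from the one-entry stack $(v,c)$ to $C$, and part (b) for $C+v$ applies to it. In particular, the attempt is almost surely finite.

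Let $Y\sim\nu$ be independent of the attempt $\alpha$, and let $Y'=Y\ow\alpha$, a configuration outside $C+v$. By part (b), $Y'$ has law $\nu$ given any value of $c$. If the attempt succeeds, then the entries of the final stack appear in $(c,Y')$. So $v$ can reach $C$, and $(c,Y')$ is valid for $C$. If it fails, then the last popped block appears in $(c,Y')$ and has no outgoing arc, so $(c,Y')$ is not valid. Hence the attempt succeeds with probability
\[
 \rho:=Z(C)/Z(C+v)>0,
\]
and given success, $(c,Y')$ has law $\mu_C$.

Let $\bar\mu$ be the marginal of $\mu_C$ outside $C+v$. Let $T(Y,Y')$ be the total weight of the failed attempts $\alpha$ with $Y\ow\alpha=Y'$. Every row of the matrix $T$ sums to $1-\rho$. Splitting the law of $Y'$ according to success and failure gives $\nu=\rho\bar\mu+\nu T$. Iterating this identity,
\begin{equation}\label{eq:renewal}
 \nu=\rho\sum_{k\ge0}\bar\mu\,T^k .
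\end{equation}
A loop is, in a unique way, a concatenation of $k\ge0$ failed attempts. So $g_C(v)=\sum_k(1-\rho)^k=1/\rho$, and the right-hand side of~\eqref{eq:renewal} is the law of $X\ow\omega$ outside $C+v$. Finally, a run consists of a given loop $\omega$ followed by a successful attempt with probability $w(\omega)\rho=w(\omega)/g_C(v)$.

\emph{Part (b).} Part (a) is now available for $C$ and its supersets. By~\eqref{eq:decomp}, the leg is finite with skeleton $\tau$ with probability
\[
 w(\tau)\prod_{l=1}^s g_{C_{l-1}}(v_l)=w(\tau)\frac{Z(C_s)}{Z(C)}.
\]
These are the probabilities in~\eqref{eq:skeleton}, so they sum to one. The weight of a leg factorises over~\eqref{eq:decomp}, so the loops are independent random loops given $\tau$.

Condition on $\tau$. The configuration $X\ow\lambda$ has the out-set $c_l$ at $v_l$, since the later loops avoid $v_l$. Outside $C_s$ it equals $X\ow\omega_1\ow\cdots\ow\omega_s$, which has law $\mu_{C_s}$ there by $s$ applications of part (a). Comparing with~\eqref{eq:skeleton} gives $X\ow\lambda\sim\mu_C$.
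\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
A run stopped at $B$ is a leg from an empty stack to $B$. Start with an independent $X\sim\mu_B$, and overwrite it by each run in turn. By Lemma~\ref{lem:key}(b), the result has law $\mu_B$. The run from $a$ draws an out-set at $a$, so nothing of $X$ remains.
\end{proof}

\subsection{Searching a fixed configuration in parallel}\label{sec:fixed}

We next show how to compute $\tau(X)$. The proof adapts Lov\'asz's parallel algorithm for minimum-weight branchings~\cite{Lov85}.

\begin{lemma}\label{lem:trace}
Suppose that out-sets are given on a set $D\subseteq V\setminus\{r\}$, and let $a\in D$. Run the search from $a$ with these out-sets, until its first pop or until the head leaves $D$. The sequence of pushed vertices, and the popped block or final head, can be computed in depth $O(\log^3(2m))$ on $\poly(m)$ processors.
\end{lemma}

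\begin{proof}
Add to every out-set an arc to a new vertex $\bot$, numbered after all the original arcs. Now every block has an exit, and the head moves to $\bot$ exactly when the original search would pop. Call the vertices outside $D$, including $\bot$, \emph{terminals}.

It suffices to find the terminal at which the search ends. Indeed, a vertex $u\ne a$ of $D$ is pushed if and only if the search ends at $u$ once $u$ is made a terminal. Of two such vertices, the earlier is the one at which the search ends when both are made terminals. All these instances can be solved in parallel. The popped block, if any, is the set of vertices reachable from the last pushed vertex along the original out-sets.

Consider partitions of $D$ into blocks, starting from singletons. Each block points, through its exit, to another block or to a terminal. A \emph{move} merges the blocks on a cycle of exits. Distinct cycles are disjoint, and merging one leaves the others intact. So any two available moves commute, and all maximal sequences of moves end in the same partition. The merges of the search are moves. When the search ends, the exits lead from the block of $a$ to its final terminal, and no later move affects the blocks on this path. It therefore suffices to compute the final partition.

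We do so in phases. Call a weakly connected component of the graph of exits \emph{active} if it contains no terminal. An active component, with vertex set $W$, has exactly one cycle, and all its blocks lead to that cycle. Merge the cycle into a block $S_0$. As long as the exit $e_i$ of $S_i$ ends in $W$, it closes a new cycle; merge that cycle into $S_{i+1}$. Stop at the first block $S_t$ whose exit leaves $W$. A phase does this in every active component. Afterwards each active component contains at least two former ones, so there are $O(\log n)$ phases.

It remains to find $S_t$. Give length zero to the arcs that lie inside a block or are exits at the start of the phase. Give any other arc $e$ of the out-sets the length $\ell(e)=4^{k}$, where $k$ is its number. No arc of length zero leaves $S_i$, and all of $S_{i+1}\setminus S_i$ is reachable from the endpoint of $e_i$ at length zero. Measure distances from $S_0$, and put $S_{-1}=\emptyset$. We claim that there are numbers $0=d_0<d_1<\cdots<d_{t+1}$ such that, for $0\le i\le t$:
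\begin{itemize}
\item all vertices of $S_i\setminus S_{i-1}$ are at distance $d_i$;
\item the endpoint of $e_i$ is a closest vertex outside $S_i$, at distance $d_{i+1}\le d_i+\ell(e_i)$.
\end{itemize}
The first statement for $i$ follows from the second for $i-1$, and is trivial for $i=0$. For the second, let $e$ leave $S_i$ from a vertex of $S_j\setminus S_{j-1}$. Then $e$ also leaves $S_j,\ldots,S_{i-1}$, whose exits lie inside $S_i$. So $e_j,\ldots,e_{i-1}$ are distinct arcs numbered below $e$, and $0\le d_i-d_j<\ell(e)/3$ by induction. Hence
\[
 d_i+\tfrac23\ell(e)<d_j+\ell(e)\le d_i+\ell(e).
\]
Distinct positive lengths differ by a factor of at least four. So the middle expression is minimised by the lowest-numbered arc, which is $e_i$. This proves the claim.

Thus $S_t$ consists of the vertices that are strictly closer to $S_0$ than every vertex outside $W$. The lengths have $O(m)$ bits. All distances are found by $O(\log n)$ squarings in the $(\min,+)$ semiring, each of depth $O(\log(2m))$. The bound follows by summing over the phases.
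\end{proof}

\subsection{Lowering the rate}\label{sec:rate}

An \emph{$h$-bundle} consists of independent runs at rate $h$, one from each $a\ne r$, stopped at $\{r\}$. A $1$-bundle is trivial, as each run takes its ghost arc in the first step.

For each step we store its vertex and out-set, and the head and stack height after it. From these records we can, in parallel, cut a run at any root set and find the last time that its stack is empty. We can also recover the stack at any time, since the entry at each position is the last one pushed there.

Algorithm~\ref{alg:continue} continues the search from a given stack. When it inserts a loop $\omega_l$ into the leg $\lambda_i$, it adds $i+l-1$ to the recorded heights.

\begin{algorithm}[ht]
\caption{continuing the search from a stack}\label{alg:continue}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{a stack $\sigma$ with $k$ entries and head other than $r$, and $2n$ independent $h$-bundles}
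\Output{the search from $\sigma$ at rate $h$, until the head is $r$}
\For{$i=0,\ldots,k$ in parallel}{
  let $\sigma_i$ be the first $i$ entries of $\sigma$, and let $C=\{r\}\cup V(\sigma_i)$\;
  in bundle $2i+1$, take the runs that start outside $C$, cut them at $C$, and let $X$ be the last out-sets in their concatenation\;
  compute the skeleton $\tau(X)=((v_1,c_1),\ldots,(v_s,c_s))$ of the leg from $\sigma_i$ to $\{r\}$\;
  for each $l$, cut the run from $v_l$ in bundle $2i+2$ at $C\cup\{v_1,\ldots,v_{l-1}\}$, and let $\omega_l$ be its part up to the last time that its stack is empty\;
  let $\lambda_i=\omega_1,(v_1,c_1),\ldots,\omega_s,(v_s,c_s)$\;
  if $\lambda_i$ fails, let $f(i)$ be the height of the stack after it\;
}
\textbf{return} the concatenation of $\lambda_k,\lambda_{f(k)},\lambda_{f(f(k))},\ldots$, up to the first successful leg\;
\end{algorithm}

\begin{lemma}\label{lem:continue}
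The output of Algorithm~\ref{alg:continue} has exactly the stated law. If the input runs have at most $L$ steps each, the algorithm takes depth $O(\log^3(2mL))$ on $\poly(m,L)$ processors.
\end{lemma}

\begin{proof}
Since $k\le n-1$, there are enough bundles. For each $i$, Theorem~\ref{thm:last} gives $X\sim\mu^h_C$. The vertices $v_l$ are distinct and do not depend on bundle $2i+2$. So, given $X$, the $\omega_l$ are independent random loops by Lemma~\ref{lem:key}(a). By Lemma~\ref{lem:key}(b), $\lambda_i$ has the law of the leg from $\sigma_i$ to $\{r\}$. These legs are independent.

By (S2), a failed leg from $\sigma_i$ ends in the state $\sigma_{f(i)}$, where $f(i)<i$. The leg from $\sigma_0$ cannot fail. Hence the concatenation ends and uses each leg at most once. By the strong Markov property, it has the law of the search from $\sigma$.

To compute $\tau(X)$ and $f(i)$, apply Lemma~\ref{lem:trace} to the out-sets of $\sigma_i$ and $X$ together, from the start vertex of the search. That search pushes $\sigma_i$ and then $\tau(X)$. All other operations are standard ones on lists of polynomial length.
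\end{proof}

Drawing a ghost arc ends a run at once. To lower the rate, we cancel most ghost arcs and carry on, as in Algorithm~\ref{alg:lower}.

\begin{algorithm}[ht]
\caption{a run from $a$ at rate $h/K$}\label{alg:lower}
start with the empty stack and head $a$\;
\While{the head is not $r$}{
  continue the search by Algorithm~\ref{alg:continue}, using $2n$ unused $h$-bundles\;
  \If{the last step drew a ghost arc}{
    with probability $1-1/K$, undo this step and redo it with a fresh ordinary out-set\;
  }
}
\textbf{return} the sequence of steps\;
\end{algorithm}

By Lemma~\ref{lem:continue}, each step of the output is produced as follows. An out-set is drawn at rate $h$, and if it is the ghost arc, then it is replaced by an ordinary out-set with probability $1-1/K$. This is a draw at rate $h/K$, so the output is exactly a run at that rate. The redone step is computed by Lemma~\ref{lem:trace}. Each iteration is the last with conditional probability at least $1/K$.

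We can now prove the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $J$ be the least integer with $K^J\ge4n\beta/\eps$. Since $n\le2m$, we have $4n\beta/\eps\le4N^2$. So $K^J\le4N^3$ and $J=O(\log N/\log K)$. For a large absolute constant $\kappa$, put
\[
 \Lambda=\lceil\kappa\log^2N\rceil,\qquad L=K^J\Lambda,\qquad q=2n^2K\Lambda .
\]
Consider a complete $q$-ary tree of height $J$. A node at height $j$ is to produce a $K^{-j}$-bundle. The leaves produce the trivial $1$-bundle. Any other node runs Algorithm~\ref{alg:lower} from all $a\ne r$ in parallel, assigning to each $a$ its own $2nK\Lambda$ bundles from the children. The node \emph{aborts} if a child aborts, if some run needs more than $K\Lambda$ iterations, or if some output run has more than $L$ steps.

Let $\eta_j$ be the total variation distance between the output of a node at height $j$ and an exact $K^{-j}$-bundle, counting an abort as a separate outcome. Suppose that the children supply exact bundles. A given run needs more than $K\Lambda$ iterations with probability at most $e^{-\Lambda}$. It has more than $L$ steps with probability at most $e^{-\Lambda}$, because each step draws a ghost arc with probability at least $K^{-J}$. The children are independent, so
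\[
 \eta_0=0,\qquad\eta_{j+1}\le q\eta_j+2ne^{-\Lambda}.
\]
Hence $\eta_J\le2nq^Je^{-\Lambda}$. As $J\log q=O(\log N\,(\log N+\log\kappa))$, this is at most $\eps/2$ when $\kappa$ is large enough.

Output the last out-sets of the bundle at the top of the tree, or any fixed configuration after an abort. For an exact bundle, the output has law $\mu^h_{\{r\}}$ with $h=K^{-J}$ by Theorem~\ref{thm:last}. By Lemma~\ref{lem:ghost}, this is within $\eps/2$ of $\mu^0_{\{r\}}$. The total error is at most $\eps$.

All nodes at the same height work in parallel. Since $L=N^{O(1)}$, each node takes depth $O(K\Lambda\log^3N)$ on $N^{O(1)}$ processors. The total depth is $O(JK\Lambda\log^3N)=O(K\log^6N)$, and there are at most $2q^J=N^{O(\log N/\log K)}$ nodes.
\end{proof}

\section{Arbitrary failure probabilities}\label{sec:weights}

It remains to remove the dependence on $p_{\max}$. An edge that is very likely to fail is, with high probability, used only as a bridge. We will sample the other edges first and then complete them by a random spanning tree.

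Give each edge the weight $y_e=(1-p_e)/p_e$, so that $\murel(F)\propto\prod_{e\in F}y_e$ for connected $(V,F)$. We may assume that $1/\eps$ is an integer. Put
\[
 \theta=\frac{\eps}{16m},\qquad\theta'=\frac{\theta\eps}{16m^2}.
\]
Split every edge with $y_e>3\theta$ into two parallel copies: a \emph{light} one of weight $\theta$, and a \emph{heavy} one of weight $y'_e=(y_e-\theta)/(1+\theta)\ge\theta$. The unsplit edges are also called light. Let $G_1$ be the resulting graph. Since $(1+\theta)(1+y'_e)=1+y_e$, a sample for $G_1$ gives a sample for $G$ by keeping each edge that has a surviving copy. There are $m$ light edges, each of weight at most $3\theta$.

Let $G_2$ be $G_1$ without the edges of weight below $\theta'$. For $i=1,2$, let $\pi_i$ be the distribution on the edge sets of $G_i$ that have the same components as $G_i$, proportional to the product of the weights. We want to sample from $\pi_1$. The distribution $\pi_2$ is a product of distributions $\murel$ over the components of $G_2$, and in each of them $1/(1-p_{\max})\le1+1/\theta'=N^{O(1)}$.

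Let $\pi_i^*$ be $\pi_i$ conditioned on every light edge of the sample being a bridge of the sample. Removing a fixed non-bridge edge is an injection into the support that divides the weight of a set by the weight of that edge. A union bound over the light edges gives
\begin{equation}\label{eq:bridge}
 \DTV(\pi_i,\pi_i^*)\le3m\theta=3\eps/16 .
\end{equation}

For a set $A$ of heavy edges, let $G_i(A)$ be the graph obtained from $G_i$ by contracting $A$ and deleting the other heavy edges. Let $t_i(A)$ be the total weight of its maximal forests. Every heavy edge has a light twin in $G_i$, so the light edges alone connect each component of $G_i$. Thus, under $\pi_i^*$, the set of heavy edges is $A$ with probability proportional to $t_i(A)\prod_{e\in A}y'_e$. Given $A$, the light edges form a maximal forest of $G_i(A)$ drawn in proportion to its weight. For $i=1$ this forest is a spanning tree.

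\begin{lemma}\label{lem:heavy}
The laws of the set of heavy edges under $\pi_1^*$ and $\pi_2^*$ are within total variation distance $\eps/8$.
\end{lemma}

\begin{proof}
Add a heavy edge $uv$ to $A$. If $u$ and $v$ are already identified, neither $t_i$ changes. Otherwise, by Kirchhoff's formula, $t_i$ is divided by the effective conductance $\gamma_i$ between $u$ and $v$ in $G_i(A)$. By the Dirichlet principle, $\gamma_i$ is the minimum of the weighted sum of $(\phi(x)-\phi(x'))^2$ over the edges $xx'$, among functions $\phi$ with values in $[0,1]$ such that $\phi(u)=1$ and $\phi(v)=0$. See~\cite[Chapters 2 and 4]{LP16} for both facts.

The light twin of $uv$ contributes $\theta$ to this sum, and the edges missing from $G_2$ contribute at most $m\theta'$. So
\[
 \theta\le\gamma_2\le\gamma_1\le\gamma_2+m\theta'.
\]
Each added edge therefore divides $t_1/t_2$ by a number in $[1,1+m\theta'/\theta]$. Over all $A$, the ratio $t_1(A)/t_2(A)$ varies by a factor of at most $(1+m\theta'/\theta)^m\le e^{\eps/16}$. The two laws are thus within distance $e^{\eps/16}-1\le\eps/8$.
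\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample from $\pi_2$ with total error $\eps/4$, by applying Proposition~\ref{prop:bounded} and Lemma~\ref{lem:undirected} to all components of $G_2$ in parallel. The parameter $N$ of the proposition can be taken to be a fixed polynomial in our $N$. Keep only the set $A$ of heavy edges. Then sample a weighted spanning tree $T$ of $G_1(A)$ with error $\eps/4$, by Proposition~\ref{prop:tree}. Output the edges of $G$ that have a copy in $A\cup T$.

If $A$ had its law under $\pi_1^*$ and $T$ were exact, then $A\cup T$ would have law $\pi_1^*$. By~\eqref{eq:bridge} for $i=1,2$ and Lemma~\ref{lem:heavy}, the total error is at most
\[
 \frac\eps4+\frac\eps4+2\cdot\frac{3\eps}{16}+\frac\eps8=\eps .
\]
The depth is $K\log^{O(1)}N$, and the number of processors is $N^{O(\log N/\log K)}$.
\end{proof}

\begin{thebibliography}{CGZZ24}

\bibitem[ACV24]{ACV24}
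Nima Anari, Sinho Chewi, and Thuy-Duong Vuong.
Fast parallel sampling under isoperimetry.
In \emph{COLT}, 2024.

\bibitem[AGR24]{AGR24}
Nima Anari, Ruiquan Gao, and Aviad Rubinstein.
Parallel sampling via counting.
In \emph{STOC}, 2024.

\bibitem[AHL+23]{AHL+23}
Nima Anari, Yizhi Huang, Tianyu Liu, Thuy-Duong Vuong, Brian Xu, and Katherine Yu.
Parallel discrete sampling via continuous walks.
In \emph{STOC}, 2023.

\bibitem[AHSS21]{AHSS21}
Nima Anari, Nathan Hu, Amin Saberi, and Aaron Schild.
Sampling arborescences in parallel.
In \emph{ITCS}, 2021. arXiv:2012.09502.

\bibitem[Ald90]{Ald90}
David Aldous.
The random walk construction of uniform spanning trees and uniform labelled trees.
\emph{SIAM J. Discrete Math.}, 3(4):450--465, 1990.

\bibitem[ALOV19]{ALOV19}
Nima Anari, Kuikui Liu, Shayan Oveis Gharan, and Cynthia Vinzant.
Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid.
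In \emph{STOC}, 2019.

\bibitem[BP83]{BP83}
Michael O. Ball and J. Scott Provan.
Calculating bounds on reachability and connectedness in stochastic networks.
\emph{Networks}, 13(2):253--278, 1983.

\bibitem[Bro89]{Bro89}
Andrei Broder.
Generating random spanning trees.
In \emph{FOCS}, 1989.

\bibitem[CGZZ24]{CGZZ24}
Xiaoyu Chen, Heng Guo, Xinyuan Zhang, and Zongrui Zou.
Near-linear time samplers for matroid independent sets with applications.
In \emph{APPROX/RANDOM}, 2024. arXiv:2308.09683.

\bibitem[CLYZ25]{CLYZ25}
Xiaoyu Chen, Hongyang Liu, Yitong Yin, and Xinyuan Zhang.
Efficient parallel Ising samplers via localization schemes.
In \emph{APPROX/RANDOM}, 2025.

\bibitem[Edm67]{Edm67}
Jack Edmonds.
Optimum branchings.
\emph{J. Res. Nat. Bur. Standards}, 71B:233--240, 1967.

\bibitem[FGZ26]{FGZ26}
Weiming Feng, Heng Guo, and Yiyao Zhang.
An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models.
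arXiv:2609.26197, 2026.

\bibitem[GH20]{GH20}
Heng Guo and Kun He.
Tight bounds for popping algorithms.
\emph{Random Structures Algorithms}, 57(2):371--392, 2020.

\bibitem[GJ19]{GJ19}
Heng Guo and Mark Jerrum.
A polynomial-time approximation algorithm for all-terminal network reliability.
\emph{SIAM J. Comput.}, 48(3):964--978, 2019.

\bibitem[GP14]{GP14}
Igor Gorodezky and Igor Pak.
Generalized loop-erased random walks and approximate reachability.
\emph{Random Structures Algorithms}, 44(2):201--223, 2014.

\bibitem[HKL+26]{HKL+26}
David G. Harris, Vladimir Kolmogorov, Hongyang Liu, Yitong Yin, and Yiyao Zhang.
Near-optimal parallel approximate counting via sampling.
arXiv:2604.01263, 2026.

\bibitem[HLT21]{HLT21}
Yiping Hu, Russell Lyons, and Pengfei Tang.
A reverse Aldous--Broder algorithm.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57(2), 2021. arXiv:1907.10196.

\bibitem[KR90]{KR90}
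Richard M. Karp and Vijaya Ramachandran.
Parallel algorithms for shared-memory machines.
In \emph{Handbook of Theoretical Computer Science, Volume A}. Elsevier, 1990.

\bibitem[Lov85]{Lov85}
L\'aszl\'o Lov\'asz.
Computing ears and branchings in parallel.
In \emph{FOCS}, 1985.

\bibitem[LP16]{LP16}
Russell Lyons and Yuval Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[LY22]{LY22}
Hongyang Liu and Yitong Yin.
Simple parallel algorithms for single-site dynamics.
In \emph{STOC}, 2022.

\bibitem[PB83]{PB83}
J. Scott Provan and Michael O. Ball.
The complexity of counting cuts and of computing the probability that a graph is connected.
\emph{SIAM J. Comput.}, 12(4):777--788, 1983.

\bibitem[PW98]{PW98}
James G. Propp and David B. Wilson.
How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph.
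\emph{J. Algorithms}, 27(2):170--217, 1998.

\bibitem[Ten95]{Ten95}
Shang-Hua Teng.
Independent sets versus perfect matchings.
\emph{Theoret. Comput. Sci.}, 145:381--390, 1995.

\bibitem[Wil96]{Wil96}
David B. Wilson.
Generating random spanning trees more quickly than the cover time.
In \emph{STOC}, 1996.

\end{thebibliography}

\end{document}
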